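# A short proof of strong convergence for variational inequalities over fixed point sets of multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Muglia proved strong convergence of an implicit and an explicit method for a variational inequality posed on the fixed point set of a compact-valued nonexpansive mapping. This set is assumed nonempty, and the mapping is single valued on it. The space is smooth and reflexive. It satisfies Opial's condition and has a duality map weakly continuous at zero in the implicit case, and it has a weakly continuous duality map in the explicit case. We give short, self-contained proofs of both theorems, for every operator $D$ such that $I-D$ is a contraction. The explicit theorem is reduced to two one-step inequalities, and its condition on the variation of the relaxation parameters is removed.

**Mathematics Subject Classification.** 47J20, 47J25, 47H09.

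**Keywords.** Variational inequality, multivalued nonexpansive mapping, iterative method, Opial's condition, duality map.

## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality map $J$. Let $T$ be a nonexpansive mapping from $X$ into the family $K(X)$ of its nonempty compact subsets, and write $Fix(T)=\{x: x\in Tx\}$. Given an operator $D:X\to X$, we consider the variational inequality (VI) of finding $x^*\in Fix(T)$ such that

$$\langle Dx^*,J(p-x^*)\rangle\ge 0\quad\text{for all }p\in Fix(T).\tag{1.1}$$

For single-valued $T$, the approximation of $x^*$ goes back to Browder [1] and Halpern [2]. It was developed by Wittmann [3], Moudafi [4] and Yamada [5], among others. Pietramala [6] showed that Browder's theorem does not extend to arbitrary multivalued mappings, and it is customary to require $Tp=\{p\}$ for $p\in Fix(T)$. Iterations for multivalued mappings in spaces with a weakly continuous duality map were studied by Song and Cho [7].

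Under this requirement, Xu and Muglia [8, Theorems 3.3 and 3.7] proved that an implicit and an explicit method converge strongly to the solution of VI (1.1). They work in reflexive spaces with the weak continuity properties listed in the abstract, and their $D$ is $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive with $\eta+\kappa>1$. Muglia and Marino [9] later treated $*$-nonexpansive mappings.

The purpose of this paper is to give simpler proofs of the two theorems of [8]. We keep the classical plan of showing that weak cluster points are fixed points and then using the weak continuity of the duality map. Two changes remove most of the work.

- **We estimate the norm itself.** The explicit theorem of [8] is proved through the potential $\Phi(t)=\int_0^t\varphi$ of the gauge $\varphi$. This calls on Asplund's description of the duality map as a subdifferential, and Opial's condition is obtained from an asymptotic identity for $\Phi$ [10]. We apply a norming functional directly to the iteration, and none of these tools is needed. A single inequality, (3.7), gives both boundedness and convergence.

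- **We estimate the residual instead of the increment.** In [8], the increment $\|x_{n+1}-x_n\|$ is estimated first and then converted into a bound on $d(x_n,Tx_n)$. This brings in the differences of the relaxation parameters $\lambda_n$ and requires a hypothesis on them. One triangle inequality for the residual, (3.8), replaces both steps, and the hypothesis disappears.

The second change adapts the classical monotonicity of residuals along a Mann iteration (see Ishikawa [11]) to a slowly varying contraction. Suzuki's lemma [12] is a known way to avoid conditions on $\lambda_{n+1}-\lambda_n$, but it requires $\lambda_n$ to stay away from both $0$ and $1$, whereas [8] allows $\lambda_n=0$. Our treatment of the implicit method is a shortened form of the argument in [8]. All auxiliary results are proved below, with their origins indicated. Beyond elementary facts, we use only the weak sequential compactness of balls in a reflexive space and the weak$^*$ compactness of the dual ball.

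Section 2 fixes notation and contains two short lemmas. Section 3 contains the convergence theorems and an example showing that smoothness, which is tacit in [8, Theorem 3.3], cannot be omitted.

## 2. Preliminaries

A Banach space $X$ is *smooth* if each $x\ne0$ has exactly one functional $j(x)\in X^*$ with $\|j(x)\|=1$ and $\langle x,j(x)\rangle=\|x\|$. We put $j(0)=0$. The map $j$ is odd. It is also norm-to-weak$^*$ continuous at each $x\neq0$: if $x_n\to x$, every weak$^*$ cluster point of $(j(x_n))$ has norm at most $1$ and takes the value $\|x\|$ at $x$, so it equals $j(x)$.

A *gauge* is a continuous, strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. The duality maps of a smooth space are

$$J(x)=\|x\|\,j(x),\qquad J_\varphi(x)=\varphi(\|x\|)\,j(x).$$

We call $J_\varphi$ *weakly continuous at* $x$ if $x_n\rightharpoonup x$ implies $J_\varphi(x_n)\to J_\varphi(x)$ weak$^*$. We call it *weakly continuous* if this holds at every $x$. The space satisfies *Opial's condition* if

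$$\liminf_n\|x_n\|<\liminf_n\|x_n+v\|\quad\text{whenever }x_n\rightharpoonup0\text{ and }v\ne0.$$

The following fact is known [13, 14]. Our proof uses only norming functionals.

**Lemma 2.1.** *A smooth space with a weakly continuous duality map $J_\varphi$ satisfies Opial's condition.*

*Proof.* Let $x_n\rightharpoonup0$ and consider the continuous function $h(v)=\liminf_n\|x_n+v\|$. For $v\ne0$ we have $\langle v,J_\varphi(x_n+v)\rangle\to\|v\|\varphi(\|v\|)>0$. Since $(x_n)$ is bounded, it follows that $\liminf_n\langle v,j(x_n+v)\rangle>0$. The inequality
$$\|x_n+2v\|\ge\|x_n+v\|+\langle v,j(x_n+v)\rangle$$
then gives $h(2v)>h(v)$. Hence $h(v)>h(v/2)>h(v/4)>\cdots$, and this sequence tends to $h(0)$. $\square$

The next lemma is a variant of Xu's lemma [15]. As in the technique of Maingé [16], only selected indices matter. This allows us to ignore the discontinuity of $j$ at zero.

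**Lemma 2.2.** *Let $b_n\ge0$, $c_n\in\mathbb R$ and $a_n\in[0,1]$ satisfy $\sum a_n=\infty$ and*
$$b_{n+1}\le(1-a_n)b_n+a_nc_n.$$
*If $b_n\not\to0$, there is $\varepsilon>0$ such that both $b_{n+1}>\varepsilon$ and $c_n>\varepsilon$ for infinitely many $n$. In particular, $c_n\to0$ implies $b_n\to0$.*

*Proof.* Take $0<\varepsilon<\limsup b_n$. Whenever $b_{n+1}\le\varepsilon$ or $c_n\le\varepsilon$, we have $(b_{n+1}-\varepsilon)^+\le(1-a_n)(b_n-\varepsilon)^+$. If this held for all large $n$, then $(b_n-\varepsilon)^+\to0$, contrary to the choice of $\varepsilon$. $\square$

A mapping $T:X\to K(X)$ is *nonexpansive* if $H(Tx,Tx')\le\|x-x'\|$ for all $x,x'$, where $H$ is the Hausdorff distance. Taking a nearest point in the compact set $Tx'$, we see that

$$\text{for each }y\in Tx\text{ there is }y'\in Tx'\text{ with }\|y-y'\|\le\|x-x'\|.\tag{2.1}$$

In particular, if $Tp=\{p\}$, then

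$$\|y-p\|\le\|x-p\|\quad\text{for all }y\in Tx.\tag{2.2}$$

As in the Hilbert space treatment of Aoyama and Kimura [17], all we need from $D$ is that $I-D$ is a contraction. We write its constant as $1-\rho$, with $\rho\in(0,1)$. Then $D$ is Lipschitz. Writing $I-\mu D=(1-\mu)I+\mu(I-D)$ and $D=I-(I-D)$, we obtain, for $x,y\in X$ and $\mu\in(0,1]$,

$$\|(I-\mu D)x-(I-\mu D)y\|\le(1-\rho\mu)\|x-y\|,\tag{2.3}$$

$$\langle Dx-Dy,j(x-y)\rangle\ge\rho\|x-y\|.\tag{2.4}$$

**Remark 2.3.** This covers the operators of [8], as observed in [18]. For $\eta,\kappa\in(0,1)$, the definitions of $\kappa$-strict pseudocontractivity and $\eta$-strong accretivity are, respectively, the two inequalities
$$\kappa\|(I-D)x-(I-D)y\|^2\le\|x-y\|^2-\langle Dx-Dy,J(x-y)\rangle\le(1-\eta)\|x-y\|^2.$$
If $\eta+\kappa>1$, then $I-D$ is a contraction with constant $\sqrt{(1-\eta)/\kappa}<1$.

## 3. Convergence results

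In [8], duality maps are treated as single valued, and the proofs invoke a proposition stated for smooth spaces. Smoothness is not listed in [8, Theorem 3.3], however. The following example shows that it must be understood there, so we lose nothing by stating it. The example is not used in the proofs.

**Example 3.1.** Give $\mathbb R^2$ the norm $|s|+|t|$. This space is reflexive and satisfies Opial's condition, and every selection of a duality map is weakly continuous at zero. Put
$$T(s,t)=\{(0,t+s),\,(0,t-s)\},\qquad Dx=x-(1,0).$$
Then $T$ is nonexpansive and is single valued on $Fix(T)=\{0\}\times\mathbb R$. The operator $D$ satisfies the inequalities of Remark 2.3 for all $\eta,\kappa\in(0,1)$. With $\mu_n=1$, the points
$$x_n=\big(\alpha_n,(-1)^n(1-\alpha_n)\big),\qquad y_n=\big(0,(-1)^n\big)$$
solve the implicit scheme (3.1) below. Yet $(x_n)$ diverges when $\alpha_n\to0$.

Both methods use Lami Dozo's demiclosedness principle [19], whose proof we include.

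**Lemma 3.2.** *Let $X$ satisfy Opial's condition and let $T:X\to K(X)$ be nonexpansive. If $x_n\rightharpoonup z$, $y_n\in Tx_n$ and $x_n-y_n\to0$, then $z\in Tz$.*

*Proof.* By (2.1), choose $w_n\in Tz$ with $\|y_n-w_n\|\le\|x_n-z\|$. Pass to a subsequence along which $w_n\to w\in Tz$. Then $\|x_n-w\|\le\|x_n-z\|+o(1)$, and Opial's condition forces $w=z$. $\square$

### 3.1. Implicit method

By Remark 2.3, the following theorem contains [8, Theorem 3.3].

**Theorem 3.3.** *Let $X$ be a smooth reflexive Banach space which satisfies Opial's condition and has a duality map $J_\varphi$ weakly continuous at zero. Let $T:X\to K(X)$ be nonexpansive, with $Fix(T)\ne\emptyset$ and $Tp=\{p\}$ for all $p\in Fix(T)$. Let $I-D$ be a contraction on $X$, and let $\alpha_n,\mu_n\in(0,1]$ with $\alpha_n\to0$. Then, for each $n$, there are $x_n,y_n$ such that*

$$x_n=\alpha_n(I-\mu_nD)x_n+(1-\alpha_n)y_n,\qquad y_n\in Tx_n.\tag{3.1}$$

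*VI (1.1) has a unique solution $x^*$, and every sequence $(x_n)$ satisfying (3.1) converges strongly to $x^*$.*

*Proof.* To solve (3.1) for a fixed $n$, we run Nadler's iteration [20]. Start from any $u_0\in X$ and $w_0\in Tu_0$. Put $u_{i+1}=\alpha_n(I-\mu_nD)u_i+(1-\alpha_n)w_i$, and choose $w_{i+1}\in Tu_{i+1}$ with $\|w_{i+1}-w_i\|\le\|u_{i+1}-u_i\|$. By (2.3),
$$\|u_{i+2}-u_{i+1}\|\le(1-\rho\alpha_n\mu_n)\|u_{i+1}-u_i\|.$$
So $(u_i)$ and $(w_i)$ converge, say to $u$ and $w$. Since $d(w_i,Tu)\le\|u_i-u\|$, we have $w\in Tu$, and the pair $(u,w)$ solves (3.1).

Now let $(x_n)$ and $(y_n)$ satisfy (3.1), which we rewrite as

$$\alpha_n\mu_nDx_n=(1-\alpha_n)(y_n-x_n).\tag{3.2}$$

For $p\in Fix(T)$, (2.2) gives $\langle y_n-x_n,j(x_n-p)\rangle\le\|y_n-p\|-\|x_n-p\|\le0$. Together with (2.4) and (3.2), this yields

$$\rho\|x_n-p\|+\langle Dp,j(x_n-p)\rangle\le\langle Dx_n,j(x_n-p)\rangle\le0.\tag{3.3}$$

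Thus $\|x_n-p\|\le\|Dp\|/\rho$. Hence $(Dx_n)$ is bounded, and $x_n-y_n\to0$ by (3.2).

By reflexivity and Lemma 3.2, every subsequence of $(x_n)$ has a further subsequence $x_{n_k}\rightharpoonup z\in Fix(T)$. Take $p=z$ in (3.3) and multiply by $\varphi(\|x_{n_k}-z\|)$:
$$\rho\|x_{n_k}-z\|\,\varphi(\|x_{n_k}-z\|)\le-\langle Dz,J_\varphi(x_{n_k}-z)\rangle\to0.$$
So $x_{n_k}\to z$ in norm. For $p\in Fix(T)\setminus\{z\}$, the last inequality of (3.3) passes to the limit and gives $\langle Dz,j(z-p)\rangle\le0$. That is, $z$ solves VI (1.1).

If $z'$ is also a solution, then $\rho\|z-z'\|\le\langle Dz-Dz',j(z-z')\rangle\le0$. The solution is therefore unique, and the whole sequence converges to it. $\square$

### 3.2. Explicit method

Starting from any $x_0\in X$ and $y_0\in Tx_0$, define

$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(I-\mu_nD)y_n,\tag{3.4}$$

and use (2.1) to choose

$$y_{n+1}\in Tx_{n+1}\quad\text{with}\quad\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|.\tag{3.5}$$

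**Theorem 3.4.** *Let $X$ be a smooth reflexive Banach space with a weakly continuous duality map $J_\varphi$. Let $T:X\to K(X)$ be nonexpansive, with $Fix(T)\ne\emptyset$ and $Tp=\{p\}$ for all $p\in Fix(T)$. Let $I-D$ be a contraction on $X$. Suppose that $\lambda_n\in[0,1)$ and $\mu_n\in(0,1]$ satisfy*

$$\mu_n\to0,\qquad\sum_n(1-\lambda_n)\mu_n=\infty,\qquad\frac{|\mu_{n+1}-\mu_n|}{(1-\lambda_n)\mu_n}\to0.\tag{3.6}$$

*Then every sequence $(x_n)$ generated by (3.4) and (3.5) converges strongly to the unique solution of VI (1.1).*

*Proof.* By Lemma 2.1 and Theorem 3.3, VI (1.1) has a unique solution $x^*$. Put $B_n=I-\mu_nD$ and $a_n=\rho(1-\lambda_n)\mu_n$. Then
$$x_{n+1}-x^*=\lambda_n(x_n-x^*)+(1-\lambda_n)(B_ny_n-B_nx^*)-(1-\lambda_n)\mu_nDx^*.$$
Applying $j(x_{n+1}-x^*)$ and using (2.2) and (2.3), we get

$$\|x_{n+1}-x^*\|\le(1-a_n)\|x_n-x^*\|+a_nc_n,\qquad c_n:=-\rho^{-1}\langle Dx^*,j(x_{n+1}-x^*)\rangle.\tag{3.7}$$

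Since $c_n\le\|Dx^*\|/\rho$, induction shows that $(x_n)$ is bounded. By (2.2), so is $(y_n)$, and $M:=\sup_n\|Dy_n\|$ is finite.

Next consider the residual $r_n=\|B_ny_n-x_n\|$. By (3.4), we have $\|x_{n+1}-x_n\|=(1-\lambda_n)r_n$ and $\|B_ny_n-x_{n+1}\|=\lambda_nr_n$. Hence, by (2.3) and (3.5),

$$\begin{aligned}
r_{n+1}&\le\|B_{n+1}y_{n+1}-B_ny_{n+1}\|+\|B_ny_{n+1}-B_ny_n\|+\|B_ny_n-x_{n+1}\|\\
&\le M|\mu_{n+1}-\mu_n|+(1-\rho\mu_n)(1-\lambda_n)r_n+\lambda_nr_n\\
&=(1-a_n)r_n+M|\mu_{n+1}-\mu_n|.
\end{aligned}\tag{3.8}$$

By (3.6) and Lemma 2.2, $r_n\to0$. Therefore $\|x_n-y_n\|\le r_n+M\mu_n\to0$.

Suppose that $x_n\not\to x^*$. Lemma 2.2, applied to (3.7), gives $\varepsilon>0$ and a subsequence with $\|x_{n_k}-x^*\|>\varepsilon$ and $\langle Dx^*,j(x_{n_k}-x^*)\rangle<-\rho\varepsilon$. We may assume that $x_{n_k}\rightharpoonup z$, and then $z\in Fix(T)$ by Lemma 3.2. The weak continuity of $J_\varphi$ gives
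$$\langle Dx^*,J_\varphi(z-x^*)\rangle=\lim_k\langle Dx^*,J_\varphi(x_{n_k}-x^*)\rangle\le-\rho\varepsilon\varphi(\varepsilon)<0,$$
which contradicts (1.1). $\square$

**Remark 3.5.** Theorem 3.4 contains [8, Theorem 3.7]. The selection rule used there, $\|y_{n+1}-y_n\|\le H(Tx_{n+1},Tx_n)$, implies (3.5). The parameters there satisfy $\lambda_n\le a<1$ and

- (i) $\mu_n\to0$ and $\sum\mu_n=\infty$;
- (ii) $|\lambda_n-\lambda_{n-1}|/\mu_n\to0$;
- (iii) $|\mu_n-\mu_{n-1}|/\mu_n\to0$.

Condition (iii) says that $\mu_{n+1}/\mu_n\to1$, so (i), (iii) and $\lambda_n\le a$ already give (3.6). Thus (ii) is unnecessary, and $(\lambda_n)$ may be any sequence in $[0,a]$. Condition (3.6) also allows $\lambda_n\to1$, for instance when $\mu_n=1-\lambda_n=(n+1)^{-1/2}$.

### 3.3. Open questions

Xu and Muglia ask whether their theorems remain true when Opial's condition replaces the assumptions on the duality map. Example 3.1 gives a negative answer for the implicit method if the space is not required to be smooth. We do not settle either question for smooth reflexive spaces. Apart from supplying Opial's condition and the existence of $x^*$ in Theorem 3.4, weak continuity enters each proof only once: at zero in Theorem 3.3, and at $z-x^*$ in Theorem 3.4.
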